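# Fair Bus Stops Beyond the Line: An Approximate Core for Minor-Free Road Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the placement of bus stops at the vertices of a road network. Each agent travels between two terminals, and riding the bus costs $\alpha<1$ times as much as walking the same distance. Bullinger, Elkind and Latifian showed how to compute a solution in the $2$-approximate core when the network is a line, and asked about planar graphs and the plane. We give a polynomial-time algorithm that computes a solution in the $h^{O(1)}(1-\alpha)^{-6}$-approximate core on every $K_h$-minor-free network. For fixed $\alpha$, it achieves a constant factor on planar graphs and in Euclidean spaces of fixed dimension. Only the size of blocking coalitions is relaxed, and the algorithm does not need to know which origin belongs to which destination.

For $0<\alpha<1$, both features require an excluded minor. Without the pairing of origins and destinations, a $K_h$ minor forces a factor of $\Omega(\sqrt h)$ for suitable edge lengths. With the pairing, no polynomial-time algorithm achieves any constant factor on all graphs unless $\mathsf P=\mathsf{NP}$, even though the $16$-approximate core is never empty. For $0<\alpha<1$ and minor-free networks, we also show that a constant-factor increase of the budget suffices to obtain the exact core and a nearly minimal total cost, both measured against the original budget. Our main tool is a selection lemma for shortest paths in minor-free graphs.

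## 1 Introduction

A transit authority that can afford only a few stops has to decide whose journeys they will shorten. Minimizing total travel time may leave sizable groups unserved. The *core* offers a criterion that protects such groups: no set of passengers should be able to take its proportional share of the budget and build stops that all of its members prefer.

Bullinger et al. (2025) introduced this criterion for stops along a single road. They showed that placing stops at the quantiles of the passengers' terminals yields the $2$-core, in which a coalition can block only if it is twice as large as proportionality requires. Their rule is fast, works for every speed of the bus, and uses only the number of trips that start or end at each location. They proposed planar graphs and the plane as the next step.

Away from the line, existence is not the obstacle. A general theorem of Jiang et al. (2020) implies that the $16$-core is non-empty on every network. However, it does not say how to find such a solution efficiently in this model, and it uses the complete preferences of all agents. The difficulty is that the two ends of a trip interact: the best place to board depends on where one can get off. We ask on which networks the guarantees of the quantile rule can be recovered up to a constant factor, and find that the answer is governed by graph minors.

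### 1.1 Our Contribution

We consider connected graphs with arbitrary positive edge lengths. Every vertex is a potential stop, and all stops cost the same. The bus can travel between any two stops at $\alpha$ times the walking cost, where $\alpha<1$.

Our main result is a polynomial-time algorithm that computes a solution in the $h^{O(1)}(1-\alpha)^{-6}$-core of every $K_h$-minor-free network (Corollary 5.3). This covers planar graphs and graphs of bounded genus. The same algorithm achieves a factor of $(1-\alpha)^{-O(k)}$, up to a constant depending on $k$, for finite subsets of $k$-dimensional Euclidean space. Every strict improvement in cost counts as a reason to deviate, and the guarantee holds even if deviating agents may keep using the existing stops for free. Like the quantile rule, the algorithm sees only the multiset of terminals.

We then show that, for fixed $\alpha\in(0,1)$, the dependence on $h$ is correct up to the exponent, in two different senses.

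- A rule that does not know the pairing of origins and destinations loses a factor of $\Omega(\sqrt h)$ on *every* graph with a $K_h$ minor, for suitable edge lengths (Theorem 5.5). Hence, such a rule with a constant factor exists for a class of graphs if and only if the class excludes a minor.
- Unless $\mathsf P=\mathsf{NP}$, a polynomial-time algorithm with full information loses a factor of $h^{\Omega(1)}$ on $K_h$-minor-free networks (Theorem 5.6). In particular, no constant factor is achievable on all graphs.

The same tools apply to efficiency. Fix $\alpha\in(0,1)$, $h$ and $\varepsilon>0$. On $K_h$-minor-free networks we compute $O(b)$ stops that are in the exact core for budget $b$ and whose total cost is at most $1+\varepsilon$ times the optimum for budget $b$ (Corollary 5.4).

All positive results for graphs rest on one structural statement (Theorem 3.2). Given a set of source–target pairs of density $\delta$ in a minor-free network, some vertex lies nearly on the way for a subset of density $\Omega(\delta^2)$. The permitted detour is proportional to the *remaining* distance to the target, and no factor depending on the size of the graph or on its edge lengths is lost. Our constants are large, and we have not optimized them.

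### 1.2 Related Work

Our model, our fairness notions and the idea of counting terminals come from Bullinger et al. (2025), who build on justified representation in committee voting (Aziz et al., 2017). The closest later work is by Aziz et al. (2026), who consider general metric spaces and connect the problem to fair clustering (Chen et al., 2019). When riding is free, they compute solutions in which the core is relaxed by a factor of $2$ in coalition size and also by a factor of $1+\sqrt2$ in cost. For general riding costs, they approximate justified representation within a cost factor of $1+\sqrt2$. We allow a positive riding cost and deviations of any size, and we do not relax costs. Bullinger et al. (2026) study utilitarian and egalitarian welfare when edges are upgraded. Our total cost is a version of the multiple allocation $p$-hub median objective (Campbell, 1996).

When $\alpha=0$, each terminal simply ranks the stops by distance, and results on committee selection with rankings apply (Cheng et al., 2019; Jiang et al., 2020). We borrow two ideas from these papers: obtaining a fractional solution by duality, and rounding it in phases that each settle a constant fraction of the population. For $\alpha>0$, a terminal has only a partial order over the stops, and we need the structure of the network to carry out both steps.

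Selection lemmas have a long history in discrete geometry (Chazelle et al., 1994; Smorodinsky and Sharir, 2004). Our proof uses the crossing lemma (Ajtai et al., 1982; Leighton, 1983), portals on shortest paths (Thorup, 2004), and the relation between induced subdivisions in intersection graphs and minors of the underlying graph (Lee, 2017). Tree covers of planar metrics (Chang et al., 2023) allow an error proportional to the length of the entire path. We cannot afford such an error, because arbitrarily small gains make an agent deviate.

## 2 Model

A *network* is a finite metric space $(V,d)$. We mainly consider the shortest-path metric of a connected graph with positive rational edge lengths, and call the network *$K_h$-minor-free* if the graph is. We also consider finite sets $V\subseteq\mathbb Q^k$ with the Euclidean distance. Throughout, $\alpha\in[0,1)$ is rational and
$$\kappa:=\frac{1+\alpha}{1-\alpha}\ge 1 .$$

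An instance consists of a network, a positive integer budget $b$, and a set $N$ of $n$ agents. Agent $i$ has two distinct *terminals*: an origin $\ell_i\in V$ and a destination $r_i\in V$. We write $R$ for the multiset of all $2n$ terminals. Copies of a point in a multiset are always treated as distinct elements.

A *solution* is a set $S\subseteq V$, and it is *feasible* if $|S|\le b$. The cost of agent $i$ for riding from $x$ to $y$, and their cost for a solution, are
$$c_i(x,y):=d(\ell_i,x)+\alpha\, d(x,y)+d(y,r_i),\qquad c_i(S):=\min\Big\{d(\ell_i,r_i),\ \min_{x,y\in S}c_i(x,y)\Big\}.$$
The total cost is $c(S):=\sum_{i\in N}c_i(S)$, and $\mathrm{OPT}_b$ is its minimum over feasible solutions. The triangle inequality gives $c_i(S)\ge\alpha\, d(\ell_i,r_i)$.

**Definition 2.1.** Let $\beta\ge1$. A solution $S$ is in the *$\beta$-core* if there are no non-empty $M\subseteq N$ and $T\subseteq V$ such that $\beta|T|\le |M|\,b/n$ and $c_i(T)<c_i(S)$ for all $i\in M$. It provides *$\beta$-justified representation ($\beta$-JR)* if there are no such $M$ and $T$ with $|T|=2$. The *core* is the $1$-core.

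A rule is *oblivious* if it chooses a feasible solution based only on $\alpha$, the network, the budget, the multiset of origins and the multiset of destinations.

Our central notion expresses that one stop can replace another, regardless of where the agent is going.

**Definition 2.2.** A *leg* is an ordered pair $(u,x)$ of points. A point $s$ *intercepts* $(u,x)$ if
$$d(u,s)+\alpha\, d(s,x)\le d(u,x).$$
Let $I(u,x)$ be the set of such points. The leg is *open* under $S$ if $S\cap I(u,x)=\emptyset$. The *catchment* of $x\in V$ is
$$C_S(x):=\{u\in R:(u,x)\text{ is open under }S\}.$$

**Lemma 2.3.** *The following statements hold.*

*(a) If $d(u,p)+d(p,x)=d(u,x)$ and $\kappa\, d(s,p)\le d(p,x)$, then $s\in I(u,x)$. In particular, $u,x\in I(u,x)$.*

*(b) If $s\in I(u,x)$, then $I(u,s)\subseteq I(u,x)$.*

*(c) If $s\in I(\ell_i,x)$ and $s'\in I(r_i,y)$, then $c_i(s,s')\le c_i(x,y)$.*

*Proof.* For (a), we have
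$$d(u,s)+\alpha d(s,x)\le d(u,p)+(1+\alpha)d(s,p)+\alpha d(p,x)\le d(u,p)+d(p,x).$$
For (b), every $s'\in I(u,s)$ satisfies
$$d(u,s')+\alpha d(s',x)\le d(u,s')+\alpha d(s',s)+\alpha d(s,x)\le d(u,s)+\alpha d(s,x)\le d(u,x).$$
For (c), use $d(s,s')\le d(s,x)+d(x,y)+d(y,s')$ and the two defining inequalities. ∎

**Example 2.4.** On a line, every point between $u$ and $x$ intercepts $(u,x)$. The catchment of $x$ is therefore confined to the gap between consecutive stops that contains $x$, and quantiles make all catchments small.

Now consider a star with unit edges whose terminals are distinct leaves. If $S$ consists of leaves, the catchment of the center contains every terminal outside $S$. If $S$ contains the center, no catchment has more than one element. Thus, it can be essential to build stops where no trip starts or ends. ◁

Small catchments imply a strong form of fairness.

**Proposition 2.5.** *Suppose that $|C_S(x)|<\beta n/b$ for all $x\in V$. Then, for every non-empty $T\subseteq V$, fewer than $\beta|T|n/b$ agents satisfy $c_i(S\cup T)<c_i(S)$. In particular, $S$ is in the $\beta$-core.*

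*Proof.* If $c_i(S\cup T)<c_i(S)$, there are $x,y\in S\cup T$ with $c_i(x,y)<c_i(S)$. By Lemma 2.3(c), one of the legs $(\ell_i,x)$ and $(r_i,y)$ is open under $S$. By Lemma 2.3(a), the second point of this leg is not in $S$, so it is in $T$. Hence, there are at most $\sum_{t\in T}|C_S(t)|<\beta|T|n/b$ such agents. The last claim follows since $c_i(S\cup T)\le c_i(T)$, and since no agent strictly prefers $\emptyset$ to $S$. ∎

Lemma 2.3(c) and Proposition 2.5 remain true if each agent has their own riding cost $d_i^B$ that satisfies the triangle inequality and $d_i^B\le\alpha d$. Our fairness guarantees therefore hold for all such riding costs simultaneously.

## 3 A Selection Lemma

In this section, we show that on the networks of interest every large family of legs has a popular interceptor.

**Definition 3.1.** A network is *$\sigma$-selective* if, for all finite multisets $A,B$ of points and every non-empty $F\subseteq A\times B$, some $s\in V$ intercepts at least
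$$\frac{|F|^2}{\sigma|A||B|}$$
legs of $F$.

Taking a single leg shows that $\sigma\ge1$.

**Theorem 3.2.** *There is an absolute constant $C$ such that, for all $h\ge3$ and $\alpha\in[0,1)$, every $K_h$-minor-free network is $h^C\kappa^3$-selective.*

### 3.1 Minor-Free Networks

We use two results from extremal graph theory.

- There is a number $\rho=O(h\sqrt{\log h})$, with $\rho\ge1$, such that every simple $K_h$-minor-free graph with $m$ vertices has at most $\rho m$ edges (Kostochka, 1984; Thomason, 1984).
- There is a constant $C_0$ such that every graph with no $K_{s,s}$ subgraph and average degree at least $k^{C_0s^3}$ contains an induced subdivision of $K_k$ (Du et al., 2023, Corollary 1.6). This is a quantitative form of a theorem of Kühn and Osthus (2004).

Fix a $K_h$-minor-free graph $G$. Choose a shortest path between every two vertices so that subpaths of chosen paths are chosen paths. This is achieved by breaking ties with a sufficiently small generic perturbation of the lengths. Write $P_f$ for the path of a leg $f$. Two legs *meet* if their paths share a vertex. Two legs of $A\times B$ are *independent* if they share neither their element of $A$ nor their element of $B$.

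The proof has three steps. First, a dense family of legs has many meeting pairs. Second, if many legs meet, then some leg $(u,x)$ meets many legs $(u',x')$ for which the distances $d(x,x')$ are all comparable. Third, a bounded number of vertices intercept essentially all such legs. The second step is what avoids a loss in the number of distance scales.

We start with a version of the crossing lemma.

**Lemma 3.3.** *Let $F\subseteq A\times B$ satisfy $|F|\ge4\rho\max\{|A|,|B|\}>0$. If at most $D|F|$ unordered pairs of distinct legs of $F$ meet, then $|F|^2\le32\rho^2D|A||B|$.*

*Proof.* We first claim that if no two independent legs of $F_0\subseteq A_0\times B_0$ meet, then $|F_0|\le\rho(|A_0|+|B_0|)$. View $F_0$ as a bipartite graph. Since $\rho\ge1$, we may repeatedly delete vertices of degree at most one, and so assume that all degrees are at least two.

For $f=(u,x)\in F_0$, define the *head* of $P_f$ as the set of its vertices that lie on the path of another leg $(u,x')\in F_0$. Define its *tail* as the set of its vertices that lie on the path of another leg $(u',x)\in F_0$. By the choice of paths, the head is a non-empty initial segment of $P_f$ and the tail is a non-empty final segment. They are disjoint, because $(u,x')$ and $(u',x)$ are independent.

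Assign the head of $P_f$ to $u$ and the rest of $P_f$ to $x$. If a vertex lies on the paths of two legs, these legs share an element. The vertex then lies in both heads or in both tails, so both legs assign it to that element. We obtain disjoint connected sets, one for each element, and every $P_f$ contains an edge between the sets of its two elements. Thus, the bipartite graph is a minor of $G$, which proves the claim.

Now keep each element of $A$ with probability $p_A=4\rho|B|/|F|$ and each element of $B$ with probability $p_B=4\rho|A|/|F|$, independently. The expected number of surviving legs is
$$Y=p_Ap_B|F|=\frac{16\rho^2|A||B|}{|F|}.$$
The expected number of surviving independent pairs that meet is at most $p_Ap_BDY$. Delete one leg from each such pair and apply the claim. Taking expectations gives
$$Y-p_Ap_BDY\le\rho\,(p_A|A|+p_B|B|)=Y/2 .$$
Hence, $p_Ap_BD\ge1/2$, which is the desired inequality. ∎

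The *intersection graph* of an indexed family of paths in $G$ has one vertex for each path, and two vertices are adjacent if their paths share a vertex.

**Lemma 3.4.** *There is a number $\tau=h^{O(1)}$, with $\tau\ge1$, such that every intersection graph $H$ of paths in $G$ with no $K_{3,3}$ subgraph has at most $\tau|V(H)|$ edges.*

*Proof.* Let $k=\binom{h+4}{5}$ and $\tau=k^{27C_0}$. If $H$ has more than $\tau|V(H)|$ edges, it contains an induced subdivision of $K_k$. As $H$ has no $K_6$, the Erdős–Szekeres bound on Ramsey numbers yields $h$ pairwise non-adjacent branch vertices. Their paths $P_1,\dots,P_h$ are pairwise disjoint.

For $i<j$, let $W_{ij}$ be the union of the paths that correspond to the internal vertices of the subdivided edge $ij$. This is a connected subgraph of $G$ that meets $P_i$ and $P_j$. Since the subdivision is induced, $W_{ij}$ is disjoint from all other $P_l$ and all other $W_{i'j'}$. Choosing a minimal path from $P_i$ to $P_j$ inside each $W_{ij}$ gives a $K_h$ minor of $G$, a contradiction. ∎

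The next lemma is the second step. It shows that a bound on the degree at each scale yields a bound on the overall average degree, however many scales there are.

**Lemma 3.5.** *Let $H$ be an intersection graph of paths in $G$ whose vertices are labeled by points of a metric space. Define the length of an edge as the distance between the labels of its endpoints. Let $\Lambda\ge1$, and suppose that for every vertex $v$ and every $t\ge0$, at most $\Lambda$ edges at $v$ have length in $[t/3,3t]$. Then $H$ has at most $2^{10}\tau^2\Lambda\,|V(H)|$ edges.*

*Proof.* Say that two distinct edges *clash* if they share an endpoint and neither is more than three times as long as the other. Every edge clashes with at most $2\Lambda$ edges.

We first observe that every $K_{3,3}$ contains a clash. Let its sides be $\{v_1,v_2,v_3\}$ and $\{w_1,w_2,w_3\}$, and let $v_1w_1$ be a longest edge, of length $t$. If it clashes with no other edge of the $K_{3,3}$, then all other edges at $v_1$ and $w_1$ are shorter than $t/3$. For $j\in\{2,3\}$, the triangle inequality along $v_1,w_j,v_2,w_1$ shows that $v_2w_j$ is longer than $t/3$. Both of these edges have length at most $t$, so they clash.

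Let $D$ be the largest minimum degree of an induced subgraph of $H$, and let $H_0=(V_0,E_0)$ be an induced subgraph that attains it. Repeatedly removing a vertex of minimum degree shows that $H$ has at most $D|V(H)|$ edges and that $H_0$ has an orientation with all out-degrees at most $D$. Set $L=8\tau$, and assume for contradiction that $D>16\Lambda L^2=2^{10}\tau^2\Lambda$.

Sample the vertices of $H_0$ independently with probability $p=L/D$. From the subgraph induced by the sample, simultaneously delete every vertex that has an outgoing edge involved in a clash within this subgraph. The remaining induced subgraph $H_1$ has no clash.

An edge $f$ between sampled vertices is lost only if it has an endpoint $v$ with an outgoing edge $g$ that clashes with an edge $g'$, where all endpoints of $g$ and $g'$ are sampled. The edges $g$ and $g'$ span three vertices. We count the tuples $(f,v,g,g')$ in two cases.

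- Both endpoints of $f$ are among these three vertices. There are at most $2\Lambda|E_0|$ choices of $(g,g')$. They determine $v$ and leave at most two choices of $f$. Each tuple is sampled with probability $p^3$.
- Otherwise, the tuple spans four vertices. There are $2|E_0|$ choices of $(f,v)$, at most $D$ choices of $g$, and at most $2\Lambda$ choices of $g'$. Each tuple is sampled with probability $p^4$.

Hence, the expected number of lost edges is at most
$$4\Lambda|E_0|(p^3+Dp^4)=p^2|E_0|\cdot\frac{4\Lambda(L+L^2)}{D}\le\frac{p^2|E_0|}{2}.$$
Since $|E_0|\ge D|V_0|/2$, we obtain
$$\mathbb E\,|E(H_1)|\ge\frac{p^2D|V_0|}{4}=2\tau p|V_0|>\tau\,\mathbb E\,|V(H_1)| .$$
Thus, in some outcome, $H_1$ has more than $\tau|V(H_1)|$ edges. By Lemma 3.4, it contains a $K_{3,3}$ and therefore a clash. This is a contradiction. ∎

It remains to deal with a single scale.

**Lemma 3.6.** *For every leg $f=(u,x)$ and every $t>0$, there is a set $Z$ of at most $20\kappa^3$ vertices with the following property. If a leg $f'=(u',x')$ meets $f$, satisfies $d(x,x')\in[t/3,3t]$, and has $x'\notin I(u,x)$, then some vertex of $Z$ intercepts $f'$.*

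*Proof.* Let $\eta=t/(3\kappa(\kappa+1))$. Partition $[0,3\kappa t)$ into $\lceil9\kappa^2(\kappa+1)\rceil$ intervals of length at most $\eta$. For each interval, add to $Z$ one vertex of $P_f$ whose distance to $x$ lies in that interval, if there is one. Also add the vertex $s^*$ of $P_f$ that is closest to $x$ among those with $d(s^*,x)\ge3\kappa t$, if there is one. Then $|Z|\le18\kappa^3+2\le20\kappa^3$.

Consider $f'$ as in the statement. Let $p$ be a common vertex of $P_f$ and $P_{f'}$, and let $\delta=d(x,x')$.

Suppose first that $d(p,x)<3\kappa t$. Since $x'\notin I(u,x)$, Lemma 2.3(a) gives $d(p,x)<\kappa\, d(p,x')$. Therefore,
$$t/3\le\delta\le d(x,p)+d(p,x')<(\kappa+1)\,d(p,x'),$$
that is, $d(p,x')>\kappa\eta$. The set $Z$ contains a vertex $s$ with $d(s,p)\le\eta$. By Lemma 2.3(a), applied to $f'$, this vertex intercepts $f'$.

Otherwise, $s^*$ exists and lies on $P_f$ between $p$ and $x$. Moreover, $d(s^*,x)\ge\kappa\delta$. Hence,
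$$\begin{aligned}
d(u',s^*)+\alpha d(s^*,x')&\le d(u',p)+d(p,x)-d(s^*,x)+\alpha\big(d(s^*,x)+\delta\big)\\
&\le d(u',p)+d(p,x')+(1+\alpha)\delta-(1-\alpha)d(s^*,x)\\
&\le d(u',x').
\end{aligned}$$
So $s^*$ intercepts $f'$. ∎

*Proof of Theorem 3.2.* Let $F\subseteq A\times B$ be non-empty, and let $\lambda\ge1$ be the largest number of legs of $F$ intercepted by a single vertex. For $f\in F$, let $n_f$ be the number of legs $(u',x')\in F$ such that $x'$ intercepts $f$. Each $x'$ intercepts at most $\lambda$ legs, so $\sum_fn_f\le\lambda|F|$. Therefore, the set $F'=\{f\in F:n_f\le2\lambda\}$ has at least $|F|/2$ elements.

Let $H$ be the intersection graph of the paths of the legs in $F'$, and label the leg $(u,x)$ by $x$. Fix $f=(u,x)\in F'$ and $t\ge0$, and consider the neighbors $(u',x')$ of $f$ with $d(x,x')\in[t/3,3t]$. At most $2\lambda$ of them have $x'\in I(u,x)$. If $t=0$, there are no others. If $t>0$, Lemma 3.6 shows that there are at most $20\kappa^3\lambda$ others. Thus, Lemma 3.5 applies with $\Lambda=22\kappa^3\lambda$, and $H$ has at most $D|F'|$ edges, where $D=22\cdot2^{10}\tau^2\kappa^3\lambda$.

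If $|F'|\ge4\rho\max\{|A|,|B|\}$, Lemma 3.3 gives $|F'|^2\le32\rho^2D|A||B|$. Otherwise, note that some element of $A$ belongs to at least $|F'|/|A|$ legs and intercepts all of them, and similarly for $B$. Hence, $|F'|\le\lambda\min\{|A|,|B|\}$, and so $|F'|^2\le4\rho\lambda|A||B|$. In both cases,
$$|F|^2\le4|F'|^2\le2^{22}\rho^2\tau^2\kappa^3\,\lambda\,|A||B| .$$
Since $2^{22}\rho^2\tau^2=h^{O(1)}$, the theorem follows. ∎

### 3.2 Other Networks and Weighted Legs

In Euclidean space, the cone decomposition of Yao (1982) gives a much shorter argument.

**Proposition 3.7.** *Every finite subset of $k$-dimensional Euclidean space is $4\,(5/(1-\alpha))^k$-selective. If $\alpha=0$, every network is $2$-selective.*

*Proof.* By a volume argument, the unit sphere can be partitioned into $K\le(5/(1-\alpha))^k$ parts of diameter at most $1-\alpha$. For each $x\in B$, group the legs $(u,x)\in F$ by the part containing the direction of $u-x$. Use one extra group for those with $d(u,x)=0$.

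If $(u,x)$ and $(u',x)$ are in the same group and $d(u',x)\le d(u,x)$, then
$$d(u,u')\le\big(d(u,x)-d(u',x)\big)+(1-\alpha)\,d(u',x),$$
so $u'$ intercepts $(u,x)$. A group of $g$ legs thus yields at least $g^2/2$ pairs consisting of an element of $A$ and a leg that it intercepts. There are at most $2K|B|$ groups. By the Cauchy–Schwarz inequality, there are at least $|F|^2/(4K|B|)$ such pairs in total. Averaging over $A$ proves the first claim.

If $\alpha=0$, group the legs by their element $u\in A$. Then $x'$ intercepts $(u,x)$ whenever $d(u,x')\le d(u,x)$. The same count gives at least $|F|^2/(2|A|)$ pairs, and we average over $B$. ∎

Our algorithms use weighted legs. Let $A$ be a multiset of points, and let $\mu$ and $\nu$ be non-negative rational weights on $A$ and $V$, respectively. The *greedy procedure* for $(\mu,\nu)$ gives each leg $(u,x)\in A\times V$ the weight $\mu(u)\nu(x)$. Starting from $S=\emptyset$, it repeatedly adds a point that intercepts the largest total weight of open legs. After at most $|V|$ steps, no open weight is left.

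**Lemma 3.8.** *Consider a $\sigma$-selective network.*

*(a) Let $w$ be rational weights with $0\le w(u,x)\le\mu(u)\nu(x)$ and total $W>0$. Then some point intercepts legs of $w$-weight at least $W^2/(\sigma\mu(A)\nu(V))$.*

*(b) After $t\ge1$ steps of the greedy procedure, the open legs have total weight at most $\sigma\mu(A)\nu(V)/t$.*

*Proof.* For (a), let $Q$ be a common denominator of all weights. Take $Q\mu(u)$ copies of each $u$, $Q\nu(x)$ copies of each $x$, and $Q^2w(u,x)$ of the legs between these copies. Then apply Definition 3.1.

For (b), we may assume that $\mu(A)\nu(V)>0$. Let $m_t$ be the open weight after $t$ steps, divided by $\mu(A)\nu(V)$. By (a), $m_{t+1}\le m_t-m_t^2/\sigma$. As long as $m_{t+1}>0$, this gives $1/m_{t+1}\ge1/m_t+1/\sigma$. Hence, $m_t\le\sigma/t$. ∎

## 4 Efficiency

As a first application, we show how to round a fractional placement of stops at almost no loss in total cost.

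**Theorem 4.1.** *Let $\alpha\in(0,1)$ and $\varepsilon\in(0,1]$. Given an instance on a $\sigma$-selective network with rational distances, one can compute in polynomial time a solution $S$ with $c(S)\le(1+\varepsilon)\mathrm{OPT}_b$ and $|S|\le\lceil2\sigma b/(\alpha\varepsilon)\rceil$.*

*Proof.* Write $d_i=d(\ell_i,r_i)$. We solve the following linear program in non-negative variables:
$$\begin{aligned}
\min\quad&\sum_{i\in N}\Big(d_if_i+\sum_{x,y\in V}c_i(x,y)f_{ixy}\Big)\\
\text{s.t.}\quad&f_i+\sum_{x,y}f_{ixy}=1&&\text{for all }i\in N,\\
&\sum_yf_{ixy}\le z_x\ \text{ and }\ \sum_yf_{iyx}\le z_x&&\text{for all }i\in N,\ x\in V,\\
&\sum_xz_x\le b.
\end{aligned}$$
Its value is at most $\mathrm{OPT}_b$. Give both terminals of agent $i$ the weight $d_i$. This defines weights $\mu$ on $R$ with $\mu(R)=2c(\emptyset)$. Run the greedy procedure for $(\mu,z)$ until the open weight is at most $\alpha\varepsilon\, c(\emptyset)$, and call the result $S$. Lemma 3.8(b) gives the bound on $|S|$.

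Let $O(u)$ be the set of points $x$ such that $(u,x)$ is open under $S$. We always have $c_i(S)\le d_i$. By Lemma 2.3(c), we also have $c_i(S)\le c_i(x,y)$ unless $x\in O(\ell_i)$ or $y\in O(r_i)$. Averaging these bounds according to $f$ yields
$$c_i(S)\le d_if_i+\sum_{x,y}c_i(x,y)f_{ixy}+d_i\big(z(O(\ell_i))+z(O(r_i))\big).$$
Summed over all agents, the last term is the open weight. Since $\alpha\,c(\emptyset)\le\mathrm{OPT}_b$, we conclude that $c(S)\le(1+\varepsilon)\mathrm{OPT}_b$. ∎

For fixed $\alpha$, $\varepsilon$ and $h$, this uses $O(b)$ stops on $K_h$-minor-free networks. No such result holds for all graphs. The proof is in Appendix A.2.

**Proposition 4.2.** *Let $\alpha\in(0,1)$ and $\varepsilon=\min\{1-\alpha,2\alpha\}/20$. Unless $\mathsf P=\mathsf{NP}$, there is no constant $\beta$ for which a polynomial-time algorithm finds, on every graph, at most $\beta b$ stops of total cost at most $(1+\varepsilon)\mathrm{OPT}_b$.*

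## 5 Fairness

By Proposition 2.5, our goal is to make all catchments small. The greedy procedure does not achieve this directly, since it only controls an average over the points of $V$. We therefore first solve the problem fractionally, and then use the greedy procedure to intercept the fractional solution itself.

### 5.1 Possibilities

For a multiset $A$ of terminals and a rational $q>0$, let $\mathrm{LP}(A,q)$ be the following program in non-negative variables:
$$\begin{aligned}
\min\quad&\sum_{s\in V}z_s\\
\text{s.t.}\quad&y_{ux}+\sum_{s\in I(u,x)}z_s\ge1&&\text{for all }u\in A,\ x\in V,\\
&\sum_{u\in A}y_{ux}\le q&&\text{for all }x\in V.
\end{aligned}$$
It is feasible because $x\in I(u,x)$.

**Lemma 5.1.** *On a $\sigma$-selective network, the value of $\mathrm{LP}(A,q)$ is at most $\sigma|A|/(4q)$.*

*Proof.* The dual program maximizes $W-q\,\nu(V)$, where $W=\sum_{u,x}w_{ux}$. Its constraints are $0\le w_{ux}\le\nu_x$, $\nu\ge0$, and that every point intercepts legs of $w$-weight at most $1$. Consider a rational optimal solution. If $W=0$, its value is at most $0$. Otherwise, Lemma 3.8(a) with $\mu\equiv1$ gives $\nu(V)\ge W^2/(\sigma|A|)$. The value is then at most $W-qW^2/(\sigma|A|)\le\sigma|A|/(4q)$. ∎

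---

**Algorithm 1.** Solutions with small catchments.

**Input:** a network, the multiset $R$ of $2n$ terminals, and a threshold $q>0$.

1. Set $R_0\leftarrow R$ and $j\leftarrow0$.
2. While $|R_j|>q_j:=(2/3)^jq$:
   - Compute an optimal solution $(y,z)$ of $\mathrm{LP}(R_j,q_j)$.
   - Run the greedy procedure with $\mu\equiv1$ on $R_j$ and $\nu=z$ until the open weight is at most $|R_j|/4$. Call the result $S_j$.
   - Let $R_{j+1}$ consist of those $u\in R_j$ with $z(\{x:(u,x)\text{ is open under }S_j\})>1/2$.
   - Set $j\leftarrow j+1$.
3. Return the union $S$ of all sets $S_j$.

---

The algorithm accesses the network only through the sets $I(u,x)$. They can be computed in polynomial time for graphs. The same is true for rational points in Euclidean space, where the square roots can be eliminated by squaring twice.

**Theorem 5.2.** *Algorithm 1 runs in polynomial time, and its output satisfies $|C_S(x)|<6q$ for all $x\in V$. If the network is $\sigma$-selective, then $|S|\le16\sigma^2n/q$.*

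*Proof.* By Markov's inequality, $|R_{j+1}|\le|R_j|/2$. Hence, the number $J$ of rounds is $O(\log(2n))$, and each round takes polynomial time.

Fix $x\in V$ and a round $j$, and let $(y,z)$ be the solution used in that round. Consider a terminal $u\in R_j\setminus R_{j+1}$ that belongs to $C_S(x)$. For every $s\in I(u,x)$, Lemma 2.3(b) gives $I(u,s)\subseteq I(u,x)$, so the leg $(u,s)$ is open under $S_j$. As $u\notin R_{j+1}$, it follows that $z(I(u,x))\le1/2$, and hence $y_{ux}\ge1/2$. There are at most $2q_j$ such terminals. Since $|R_J|\le q_J$, we obtain
$$|C_S(x)|\le\sum_{j<J}2q_j+q_J<6q .$$

Now assume that the network is $\sigma$-selective. By Lemmas 3.8(b) and 5.1,
$$|S_j|\le\lceil4\sigma z(V)\rceil\le\frac{\sigma^2|R_j|}{q_j}+1\le\frac{2\sigma^2|R_j|}{q_j}\le\frac{4\sigma^2n}{q}\Big(\frac34\Big)^j ,$$
where the third inequality uses $|R_j|>q_j$ and $\sigma\ge1$. Summing over $j$ completes the proof. ∎

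We now obtain our main result.

**Corollary 5.3.** *There is an oblivious polynomial-time rule that returns a feasible solution in the $192\sigma^2$-core on every $\sigma$-selective graph or Euclidean network. In particular, it achieves the factor*

- *$h^{O(1)}(1-\alpha)^{-6}$ on $K_h$-minor-free networks, and thus $O((1-\alpha)^{-6})$ on planar networks;*
- *$3072\,(5/(1-\alpha))^{2k}$ on finite subsets of $\mathbb Q^k$ with the Euclidean distance.*

*Proof.* Run Algorithm 1 with $q=2^tn/b$ for $t=0,1,2,\dots$, and return the first output with at most $b$ stops. The output is empty once $q\ge2n$, so there are $O(\log(2b))$ runs. By Theorem 5.2, we stop at the latest when $2^t\ge16\sigma^2$ holds for the first time, and then $2^t<32\sigma^2$. Thus, all catchments have size less than $192\sigma^2n/b$, and Proposition 2.5 applies. The two bounds follow from Theorem 3.2 and Proposition 3.7. ∎

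The rule does not need to know $\sigma$ or $h$. Moreover, the largest catchment of its output certifies an approximation factor for the instance at hand.

If the budget may be exceeded by a constant factor, fairness and efficiency can be achieved together.

**Corollary 5.4.** *Fix $\alpha\in(0,1)$, $\varepsilon\in(0,1]$ and $h$. On $K_h$-minor-free networks, one can compute in polynomial time a solution with $O(b)$ stops that has total cost at most $(1+\varepsilon)\mathrm{OPT}_b$ and is in the core with respect to the original budget $b$.*

*Proof.* Take the union of the solution from Theorem 4.1 and the output of Algorithm 1 for $q=n/(6b)$. The latter has at most $96\sigma^2b$ stops, and its catchments have size less than $n/b$. Adding stops increases neither costs nor catchments, so Proposition 2.5 applies with $\beta=1$. ∎

### 5.2 Limitations

We conclude by showing that Corollary 5.3 cannot be extended to all graphs. Both results require $\alpha>0$. This is unavoidable, since for $\alpha=0$ every network is $2$-selective. The proofs are in Appendix A.

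The first result is unconditional and applies already to deviations with two stops.

**Theorem 5.5.** *Let $\alpha\in(0,1)$, let $h$ be sufficiently large, and let $G$ be any connected graph with a $K_h$ minor. There are edge lengths on $G$, a budget, and multisets of origins and destinations such that every feasible solution violates $(\sqrt h/400)$-JR for some pairing of the origins with the destinations.*

The second result applies to algorithms that know the entire instance.

**Theorem 5.6.** *There is an absolute constant $C$ such that the following holds for every $\alpha\in(0,1)$ and every integer $\beta\ge1$, with $h=(2\beta)^C$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm computes a feasible solution in the $\beta$-core on all $K_h$-minor-free networks.*

Combining these theorems with Corollary 5.3 gives a complete classification.

**Corollary 5.7.** *Fix $\alpha\in(0,1)$. Let $\mathcal G$ be a class of graphs, and consider its connected members with arbitrary edge lengths.*

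*(a) Some oblivious rule guarantees the $\beta$-core for a constant $\beta$ if and only if these graphs exclude some fixed complete graph as a minor.*

*(b) If $\mathcal G$ is minor-closed and $\mathsf P\ne\mathsf{NP}$, some polynomial-time algorithm guarantees a feasible solution in the $\beta$-core for a constant $\beta$ if and only if $\mathcal G$ is not the class of all graphs.*

*For the class of $K_h$-minor-free graphs, the best possible factor is $h^{\Theta(1)}$ as $h\to\infty$, both in (a) and, assuming $\mathsf P\ne\mathsf{NP}$, in (b).*

*Proof.* The positive statements follow from Corollary 5.3, as every minor-closed class other than the class of all graphs excludes some $K_h$. The negative statements follow from Theorems 5.5 and 5.6. For the lower bound on oblivious rules in the last claim, apply Theorem 5.5 to $G=K_{h-1}$. ∎

## 6 Conclusion

The quantile rule for a single road has a counterpart on every minor-free network and in every fixed Euclidean dimension. For fixed $\alpha<1$, terminal counts suffice to compute a constant-factor approximation of the core in polynomial time. When $\alpha>0$ and edge lengths are arbitrary, an excluded minor is exactly what makes terminal counts sufficient. Among minor-closed classes, it is also what makes the problem tractable, unless $\mathsf P=\mathsf{NP}$.

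Several questions remain open. Our factors are far larger than the factor $16$ known for existence, and a direct argument for planar graphs might give a practical bound. We also do not know whether polynomial-time algorithms for planar networks must lose a factor that grows as $\alpha$ approaches $1$. Finally, our model takes riding costs as given and allows a stop at every vertex. It would be interesting to obtain similar guarantees when the planner must also choose the routes.

## Appendix A: Proofs of the Limitations

### A.1 Oblivious Rules

*Proof of Theorem 5.5.* By Bertrand's postulate, there is a prime $p$ with $\sqrt h/6<p\le\sqrt{h/8}$. The projective plane of order $p$ has $n=p^2+p+1\le h/4$ points and equally many lines. Every line contains $p+1$ points, and two distinct lines share exactly one point.

Define a graph $\Gamma$ with vertices $x_j,y_j$ for each point $j$, and vertices $o_L,e_L$ for each line $L$. Its edges are $x_jy_j$ for all $j$, together with $o_Lx_j$ and $y_je_L$ for all $j\in L$. As $\Gamma$ has $4n\le h$ vertices, it is a minor of $G$. Fix corresponding branch sets in $G$, and a representative vertex in each of them.

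Choose a rational $\delta>0$ with $(2+\alpha)(1+2\delta)<\min\{3,2+2\alpha\}$. Assign lengths as follows. The edges of a spanning tree of each branch set have length $\delta/|V(G)|$. For each edge of $\Gamma$, one edge between the corresponding branch sets has length $1$. All other edges have length $5$. Then:

- the representatives of adjacent vertices of $\Gamma$ are at distance at most $1+2\delta$;
- vertices in the branch sets of $v$ and $w$ are at distance at least $\min\{5,d_\Gamma(v,w)\}$;
- a vertex outside all branch sets is at distance at least $5$ from every other vertex.

Place one origin at the representative of each $o_L$ and one destination at the representative of each $e_L$. Set $b=\lfloor n/8\rfloor\ge n/16$.

Let $S$ be feasible. Call a vertex of $\Gamma$ *occupied* if its branch set meets $S$. Call a line $L$ *free* if neither $o_L$ nor $e_L$ is occupied. At most $n/8$ lines are not free, so at most $n/4$ points lie on more than $(p+1)/2$ such lines. Moreover, at most $n/8$ points $j$ have $x_j$ occupied. Hence, there is a point $j$ such that $x_j$ is not occupied and $j$ lies on $t\ge(p+1)/2\ge2$ free lines $L_1,\dots,L_t$.

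For $a=1,\dots,t$, pair the origin of $L_a$ with the destination of $L_{a+1}$, where indices are taken modulo $t$. Pair the remaining terminals arbitrarily. Let $M$ be the set of these $t$ agents, and let $T$ consist of the representatives of $x_j$ and $y_j$. Every agent in $M$ has cost at most $(2+\alpha)(1+2\delta)$ under $T$.

Now consider the cost of the $a$-th agent under $S$. Walking costs at least $3$. If the agent takes the bus, both walks have length at least $1$, because the two lines are free. If either walk has length at least $2$, the cost is at least $3$. Otherwise, the agent boards in the branch set of some $x_k$ with $k\in L_a$, and gets off in the branch set of some $y_{k'}$ with $k'\in L_{a+1}$. Since $x_k$ is occupied, $k\ne j$. Since $L_a\cap L_{a+1}=\{j\}$, it follows that $k\ne k'$. So $x_k$ and $y_{k'}$ are not adjacent, and the cost is at least $2+2\alpha$.

Thus, all agents in $M$ strictly prefer $T$. Finally,
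$$|M|>\frac{\sqrt h}{12}\ge\frac{\sqrt h}{400}\cdot\frac{2n}{b},$$
so $S$ violates $(\sqrt h/400)$-JR. ∎

### A.2 Computational Hardness

We reduce from Label Cover. An instance consists of a simple bipartite graph, whose vertices are called *variables* and whose edges are called *constraints*, an alphabet $\Sigma$, and a set of accepted pairs of labels for each constraint. Its *value* is the largest fraction of constraints satisfied by assigning one label to each variable.

We use the following standard consequence of Feige (1998, Section 2) and Raz (1998). There is a constant $\gamma\in(0,1]$ such that, for every fixed $k\ge1$, it is $\mathsf{NP}$-hard to distinguish value $1$ from value at most $2^{-\gamma k}$ on $15^k$-regular instances with $|\Sigma|=7^k$. To obtain this form, start with the clause–variable game of a 3SAT-5 formula. Take three copies of each clause and five copies of each variable, joining all copies of adjacent vertices. This preserves the value and makes the graph $15$-regular. Then apply $k$-fold parallel repetition.

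**The construction.** Given an integer $\beta\ge1$, choose $k$ with $2^{\gamma k}>2^{13}\beta^2$, and let $\Delta=15^k$. Consider a Label Cover instance with $m$ variables and $n=\Delta m/2$ constraints. Set $b_0=2\beta m$. Then $b_0/n=4\beta/\Delta\le1/4$.

Color the constraints so that two distinct constraints have different colors whenever some constraint shares an endpoint with each of them. A greedy coloring uses at most $2\Delta^2$ colors. The network has the following vertices and edges of length $1$.

- There is a *label vertex* $(v,a)$ for every variable $v$ and every $a\in\Sigma$.
- For every constraint $e=vw$, where $v$ is on the left side, there is an agent with two private terminals $\ell_e$ and $r_e$. We join $\ell_e$ to all label vertices of $v$, and $r_e$ to all label vertices of $w$.
- There is a *connector* $(j,a,a')$ for every color $j$ and all $a,a'\in\Sigma$. If $e=vw$ has color $j$ and accepts $(a,a')$, we join this connector to $(v,a)$ and to $(w,a')$.

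To make the graph connected, we add one vertex that is joined to all others by edges of length $5$.

Deleting this vertex and the connectors leaves components with at most $7^k+\Delta$ vertices each. In a complete minor, all branch sets that avoid the deleted vertices lie in one component. Hence, the network is $K_h$-minor-free for $h=2\Delta^2\cdot49^k+7^k+\Delta+2$. For the smallest admissible $k$, we have $h\le(2\beta)^C$ with an absolute integer constant $C$.

Say that $S$ *covers* $e=vw$ if it contains label vertices $(v,a)$ and $(w,a')$ such that $e$ accepts $(a,a')$. Let $\eta=\min\{1-\alpha,2\alpha\}$.

**Lemma A.1.** *If $S$ covers $e$, then $c_e(S)\le2+2\alpha$. If $S$ contains neither terminal of $e$, then $c_e(S)=2+2\alpha$ when $S$ covers $e$, and $c_e(S)\ge2+2\alpha+\eta$ otherwise.*

*Proof.* The first claim follows by riding through a connector. For the second, note that the edges of length $1$ form a bipartite graph with the label vertices on one side. The terminals $\ell_e$ and $r_e$ have no common neighbor in this graph, so $d(\ell_e,r_e)\ge4$. In particular, walking costs at least $2+2\alpha+\eta$.

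Consider a ride from $x$ to $y$, where $x,y\in S$. The total walking distance $\omega$ is an integer, and $\omega\ge2$. If $\omega\ge3$, the cost is at least $\omega+\alpha(4-\omega)\ge3+\alpha\ge2+2\alpha+\eta$.

If $\omega=2$, then $x=(v,a)$ and $y=(w,a')$ for some labels $a,a'$. These vertices are at distance $2$ if they share a connector, and at distance at least $4$ otherwise. A shared connector has the form $(j,a,a')$. It arises from a constraint of color $j$ at $v$ and a constraint of color $j$ at $w$, both of which accept $(a,a')$. By the choice of the coloring, these constraints coincide, so both are $e$. Thus, the ride costs $2+2\alpha$ if $e$ accepts $(a,a')$, and at least $2+4\alpha\ge2+2\alpha+\eta$ otherwise. ∎

**Lemma A.2.** *If the Label Cover instance has value at most $2^{-\gamma k}$, then every $S$ with $|S|\le b_0$ covers at most $n/4$ constraints.*

*Proof.* Suppose that $S$ covers more than $n/4$ constraints. At most $m/16$ variables have more than $32\beta$ label vertices in $S$, and they belong to at most $\Delta m/16=n/8$ constraints. So more than $n/8$ covered constraints have at most $32\beta$ selected labels at each endpoint.

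Assign to each variable one of its selected labels, independently and uniformly at random, or an arbitrary label if it has none. The expected fraction of satisfied constraints is at least $1/(8\cdot(32\beta)^2)=2^{-13}\beta^{-2}>2^{-\gamma k}$, a contradiction. ∎

*Proof of Theorem 5.6.* Use the construction with the smallest admissible $k$ and budget $b=b_0$. Let $S$ be a feasible solution in the $\beta$-core.

Suppose that the Label Cover instance has value $1$. The label vertices of a satisfying assignment form a set $T$ of size $m$ that covers all constraints. Since $\beta|T|=b/2$, any $n/2$ agents can afford $T$. Hence, more than $n/2$ agents have cost at most $2+2\alpha$ under $S$. At most $b\le n/4$ agents have a terminal in $S$. By Lemma A.1, $S$ covers more than $n/4$ constraints.

If the value is at most $2^{-\gamma k}$, then $S$ covers at most $n/4$ constraints by Lemma A.2. Counting the covered constraints therefore distinguishes the two cases. ∎

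*Proof of Proposition 4.2.* We may assume that $\beta$ is a positive integer. Use the construction with $k$ large enough that also $\Delta\ge32\beta/\eta$, so that $b_0\le\eta n/8$. Set the budget to $b=m$. Let $S$ satisfy $|S|\le\beta m\le b_0$ and $c(S)\le(1+\varepsilon)\mathrm{OPT}_b$, where $\varepsilon=\eta/20$.

If the Label Cover instance has value $1$, then $\mathrm{OPT}_b\le(2+2\alpha)n$. Hence, $c(S)\le(2+2\alpha+\eta/5)\,n$.

If the value is at most $2^{-\gamma k}$, then by Lemmas A.1 and A.2 at least $n/2$ agents have cost at least $2+2\alpha+\eta$. At most $b_0$ agents have a terminal in $S$, and their cost is at least $4\alpha\ge(2+2\alpha)-2$. All other agents have cost at least $2+2\alpha$. Thus,
$$c(S)\ge(2+2\alpha)n+\eta n/2-2b_0\ge(2+2\alpha+\eta/4)\,n .$$
The value of $c(S)$ therefore distinguishes the two cases. ∎
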